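# A short proof of the Karush-Kuhn-Tucker conditions for a class of interval-valued robust optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the nonsmooth robust Karush-Kuhn-Tucker theorem of Zhao and Bin, in its full generality. The objective is a locally Lipschitz interval-valued function on a reflexive Banach space, and the uncertainty sets are sequentially compact and invex. The constraints are uniformly Lipschitz and regular in the decision variable and preconcave in the uncertain parameter. They and their generalized gradients are upper semicontinuous. We obtain Fritz John multipliers, and Karush-Kuhn-Tucker multipliers under a Mangasarian-Fromovitz condition, from one application of the separation theorem. No calculus of maximum functions, theorem of the alternative or minimax theorem is used.

**Keywords:** Karush-Kuhn-Tucker conditions, robust optimization, interval-valued function, nondominated solution, separation theorem

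**MSC 2020:** 49J52, 90C17, 90C46

## 1 Introduction

Multiplier rules have been a basic tool of constrained optimization since the work of Karush, John [1], Kuhn and Tucker. When the data are not known exactly, one may require the constraints to hold in every scenario (see [2]) and let the objective take interval values (see [3]). Zhao and Bin [4] combined the two models in the interval-valued robust optimization problem

$$
\text{(IVROP)}\qquad
\begin{aligned}
&\inf\ f(x)=[f^L(x),f^U(x)]\\
&\text{s.t. }\ g_i(x,v)\le 0\quad \forall v\in V_i,\ \ i\in I=\{1,\dots,m\},
\end{aligned}
\tag{1.1}
$$

where $x$ ranges over a reflexive Banach space. Their main result [4, Theorem 3.1] is a Karush-Kuhn-Tucker (KKT) theorem with a single scenario for each constraint. It is restated, with its compactness, regularity and preconcavity assumptions, as Theorem 3.1 below. Two special cases of (1.1) had been treated earlier.

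**Case 1.** When $f^L=f^U$, (1.1) is an ordinary robust program. In $\mathbb R^n$, with constraints concave in $v$, KKT conditions are due to Jeyakumar, Li and Lee [5] for smooth data and to Lee and Son [6] for nonsmooth data. The latter paper is the closest predecessor of [4].

**Case 2.** When the constraints do not depend on $v$, (1.1) is an interval-valued program. Wu [3] studied its KKT conditions under convexity and differentiability assumptions.

The proof in [4] is built on the maximum functions $\phi_i=\max_{v\in V_i}g_i(\cdot,v)$. It quotes the Danskin-Clarke formula [7,8] for their directional derivatives and computes $\partial\phi_i$ by means of Alaoglu's theorem and Sion's minimax theorem. It then derives a multiplier rule for the constraints $\phi_i\le0$ from Gordan's theorem and a second use of Sion's theorem. The related results in [6,9–11] also go through a subdifferential formula or estimate for maximum functions.

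The purpose of this article is to show that the functions $\phi_i$ never have to be differentiated. We regard $f^L$ and $f^U$ as two further constraints and collect the generalized gradients of all active scenarios. Minimizing a function of one variable shows that no direction is negative on this whole collection. One separation then produces the multipliers and the scenarios together.

Several ideas are borrowed. Placing the origin in the convex hull of the active gradients is John's original method for smooth problems [1]; see Bachir and Blot [12] for an infinite-dimensional rule of this kind with Gâteaux differentiable data. Lemma 3.3 adapts the mean value and compactness argument that underlies [7,8]. The observation that concavity in $v$ makes the set of active gradients convex is taken from [4,6]. All of these steps are proved below, and we quote only the textbook facts in Theorems 2.1 and 2.3.

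## 2 Preliminaries

Throughout, $E$ is a real reflexive Banach space with dual $E^*$. For a real function $\phi$ that is Lipschitz near $x\in E$, Clarke's directional derivative and generalized gradient are

$$
\phi^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{\phi(y+td)-\phi(y)}{t},\qquad
\partial\phi(x)=\{\xi\in E^*\mid \langle\xi,d\rangle\le\phi^\circ(x;d)\ \ \forall d\in E\}.
$$

The ordinary one-sided directional derivative is written $\phi'(x;d)$.

**Theorem 2.1** ([13, Propositions 2.1.2 and 2.1.5]). *Let $\phi$ be Lipschitz with constant $\kappa$ near $x$.*

(i) *The set $\partial\phi(x)$ is nonempty and convex, and its elements have norm at most $\kappa$.*

(ii) *For every $d\in E$, $\phi^\circ(x;d)=\max\{\langle\xi,d\rangle\mid\xi\in\partial\phi(x)\}$.*

(iii) *If $y_n\to x$, $\xi_n\in\partial\phi(y_n)$ and $\xi_n\overset{*}{\rightharpoonup}\xi$, then $\xi\in\partial\phi(x)$.*

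**Definition 2.2.** A subset $V$ of a vector space $T$ is *invex* with respect to $\eta:V\times V\to T$ if $w+\theta\eta(v,w)\in V$ for all $v,w\in V$ and $\theta\in[0,1]$. A function $h:V\to\mathbb R$ is then *preconcave* if, for all such $v,w,\theta$,

$$
h(w+\theta\eta(v,w))\ge\theta h(v)+(1-\theta)h(w).
$$

Since $E^*$ is reflexive with dual $E$, weak sequential compactness and the Hahn-Banach separation theorem take the following form.

**Theorem 2.3** ([14, Theorems 3.18 and 1.7]).

(i) *Every bounded sequence in $E^*$ has a weak\* convergent subsequence.*

(ii) *Let $K\subset E^*$ be nonempty and convex. If $0$ is not in the norm closure of $K$, then some $d\in E$ satisfies $\langle\xi,d\rangle<0$ for all $\xi\in K$.*

**Definition 2.4.** A feasible point $x^*$ of (1.1) is a *nondominated solution* if no feasible $x$ satisfies both $f^L(x)<f^L(x^*)$ and $f^U(x)<f^U(x^*)$.

Domination is sometimes defined by two weak inequalities, at least one of them strict. A point that is nondominated in that sense also satisfies Definition 2.4, so both conventions are covered.

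## 3 Robust KKT conditions for nonsmooth interval-valued problems

Let $f^L$ and $f^U$ be locally Lipschitz on $E$. For $i\in I$, let $V_i$ be a nonempty sequentially compact subset of a vector space $T_i$ equipped with a topology. Derivatives and generalized gradients of $g_i:E\times V_i\to\mathbb R$ are always taken with respect to $x$.

**Assumptions.** For each $i\in I$:

(A1) $g_i$ is upper semicontinuous on $E\times V_i$.

(A2) The functions $g_i(\cdot,v)$, $v\in V_i$, have a common Lipschitz constant.

(A3) $g_i'(x,v;d)$ exists and equals $g_i^\circ(x,v;d)$ for all $x,v,d$.

(A4) The map $(x,v)\mapsto\partial g_i(x,v)$ is weak\* upper semicontinuous.

We use (A4) only through the closedness property

$$
y_n\to x,\quad v_n\to v,\quad \xi_n\in\partial g_i(y_n,v_n),\quad \xi_n\overset{*}{\rightharpoonup}\xi
\quad\Longrightarrow\quad \xi\in\partial g_i(x,v).
\tag{3.1}
$$

It holds because, for $d\in E$ and $\varepsilon>0$, the weak\* open set $\{\zeta\mid\langle\zeta,d\rangle<g_i^\circ(x,v;d)+\varepsilon\}$ contains $\partial g_i(x,v)$, and hence contains $\xi_n$ for large $n$.

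For a feasible point $x^*$, let $V_i(x^*)$ be the set of maximizers of $g_i(x^*,\cdot)$ on $V_i$. It is nonempty by (A1) and sequential compactness. Let $I_1(x^*)$ be the set of indices $i$ for which the maximum is $0$. The extended nonsmooth Mangasarian-Fromovitz constraint qualification at $x^*$ is

$$
\text{(ENMFCQ)}\qquad \exists d\in E:\quad g_i^\circ(x^*,v;d)<0\quad\forall v\in V_i(x^*),\ \forall i\in I_1(x^*).
$$

This is implied by the version that requires the inequality for all $v\in V_i$.

**Theorem 3.1** (Zhao and Bin [4]). *In the setting above, assume (A1)–(A4). Let each $V_i$ be invex with respect to some $\eta_i$, and let $g_i(x,\cdot)$ be preconcave with respect to $\eta_i$ for every $x\in E$. If $x^*$ is a nondominated solution of (1.1), then there are $v_i\in V_i(x^*)$ and nonnegative numbers $\lambda_L,\lambda_U,\lambda_1,\dots,\lambda_m$, not all zero, such that*

$$
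0\in\lambda_L\partial f^L(x^*)+\lambda_U\partial f^U(x^*)+\sum_{i=1}^m\lambda_i\partial g_i(x^*,v_i),
\qquad \lambda_ig_i(x^*,v_i)=0\quad(i\in I).
\tag{3.2}
$$

*If (ENMFCQ) also holds, one can take $\lambda_L=1$ or $\lambda_U=1$.*

From now on the hypotheses of the theorem are in force. To treat the objective like the constraints, put $J=I\cup\{L,U\}$ and

$$
V_j=\{0\},\qquad g_j(x,0)=f^j(x)-f^j(x^*)\qquad(j=L,U).
$$

These two functions satisfy (A1), and they satisfy (3.1) by Theorem 2.1(iii). All the functions $g_j(\cdot,v)$, $j\in J$, $v\in V_j$, have a common Lipschitz constant $\kappa$ on some open ball $B$ centered at $x^*$. Since $x^*$ is feasible and nondominated,

$$
g_j(x^*,v)\le0\quad\text{for all } j\in J,\ v\in V_j,
\tag{3.3}
$$

$$
\text{for each } x\in E \text{ there are } j\in J,\ v\in V_j \text{ with } g_j(x,v)\ge0.
\tag{3.4}
$$

Define the sets of active gradients

$$
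D_j=\bigcup\{\partial g_j(x^*,v)\mid v\in V_j,\ g_j(x^*,v)=0\},\qquad D=\bigcup_{j\in J}D_j .
$$

The set $D_j$ is nonempty exactly when $j$ belongs to $J_1=I_1(x^*)\cup\{L,U\}$.

**Lemma 3.2.** *Let $j\in J$.*

(i) *The set $D_j$ is convex.*

(ii) *If $y_n\to x^*$, $v_n\in V_j$, $g_j(x^*,v_n)\to0$ and $\xi_n\in\partial g_j(y_n,v_n)$, then a subsequence of $(\xi_n)$ converges weak\* to a point of $D_j$.*

**Proof.** (i) For $j=L,U$, the set $D_j=\partial f^j(x^*)$ is convex. For $j\in I$, take $\xi\in\partial g_j(x^*,v)$ and $\zeta\in\partial g_j(x^*,w)$ with $g_j(x^*,v)=g_j(x^*,w)=0$. Let $\theta\in[0,1]$ and $u=w+\theta\eta_j(v,w)\in V_j$. By preconcavity,

$$
h(x):=g_j(x,u)-\theta g_j(x,v)-(1-\theta)g_j(x,w)\ge0\qquad\forall x\in E,
$$

while $h(x^*)=g_j(x^*,u)\le0$ by (3.3). Hence $g_j(x^*,u)=0$ and $x^*$ minimizes $h$. For every $d\in E$, the inequality $h'(x^*;d)\ge0$ and (A3) give

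$$
g_j^\circ(x^*,u;d)\ge\theta g_j^\circ(x^*,v;d)+(1-\theta)g_j^\circ(x^*,w;d)\ge\langle\theta\xi+(1-\theta)\zeta,d\rangle .
$$

Thus $\theta\xi+(1-\theta)\zeta\in\partial g_j(x^*,u)\subset D_j$.

(ii) We have $\|\xi_n\|\le\kappa$ for large $n$. By Theorem 2.3(i) and sequential compactness, $\xi_n\overset{*}{\rightharpoonup}\xi$ and $v_n\to v\in V_j$ along a subsequence. Then $g_j(x^*,v)=0$ by (A1) and (3.3), and $\xi\in\partial g_j(x^*,v)$ by (3.1). $\square$

**Lemma 3.3.** *For every $d\in E$ there is $\xi\in D$ with $\langle\xi,d\rangle\ge0$.*

**Proof.** Since $J$ is finite, (3.3) and (3.4) give one index $j$, numbers $t_n\downarrow0$ with $x^*+t_nd\in B$, and points $v_n\in V_j$ such that

$$
g_j(x^*,v_n)\le0\le g_j(x^*+t_nd,v_n).
\tag{3.5}
$$

The two outer terms differ by at most $\kappa t_n\|d\|$, so $g_j(x^*,v_n)\to0$.

By (3.5), the continuous function $s\mapsto g_j(x^*+sd,v_n)$ attains its minimum over $[0,t_n]$ at some $s_n<t_n$. Its right difference quotients at $s_n$ are nonnegative for small steps, so $g_j^\circ(y_n,v_n;d)\ge0$ at $y_n=x^*+s_nd$. Theorem 2.1(ii) provides $\xi_n\in\partial g_j(y_n,v_n)$ with $\langle\xi_n,d\rangle\ge0$. By Lemma 3.2(ii), a subsequence converges weak\* to some $\xi\in D_j$, and $\langle\xi,d\rangle\ge0$. $\square$

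**Proof of Theorem 3.1.** By Lemma 3.3 and Theorem 2.3(ii), $0$ lies in the norm closure of the convex hull of $D$. Since each $D_j$ is convex, this means that there are $\xi_j^n\in D_j$ and $\lambda_j^n\ge0$, $j\in J_1$, with

$$
\sum_{j\in J_1}\lambda_j^n=1,\qquad \sum_{j\in J_1}\lambda_j^n\xi_j^n\to0 .
$$

By Lemma 3.2(ii) with $y_n=x^*$, we may pass to a subsequence along which $\xi_j^n\overset{*}{\rightharpoonup}\xi_j\in D_j$ and $\lambda_j^n\to\lambda_j\ge0$ for every $j\in J_1$. Then

$$
\sum_{j\in J_1}\lambda_j=1,\qquad \sum_{j\in J_1}\lambda_j\xi_j=0 .
\tag{3.6}
$$

Here $\xi_L\in\partial f^L(x^*)$ and $\xi_U\in\partial f^U(x^*)$. For $i\in I_1(x^*)$, the definition of $D_i$ gives $v_i\in V_i(x^*)$ with $g_i(x^*,v_i)=0$ and $\xi_i\in\partial g_i(x^*,v_i)$. For the remaining $i\in I$, take $\lambda_i=0$ and any $v_i\in V_i(x^*)$. This proves (3.2).

Finally, let $d$ be as in (ENMFCQ). If $\lambda_L=\lambda_U=0$, then (3.6) gives $\sum_{i\in I_1(x^*)}\lambda_i=1$ and

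$$
0=\sum_{i\in I_1(x^*)}\lambda_i\langle\xi_i,d\rangle\le\sum_{i\in I_1(x^*)}\lambda_i\,g_i^\circ(x^*,v_i;d)<0,
$$

which is impossible. So we may divide all the multipliers by $\max\{\lambda_L,\lambda_U\}>0$. $\square$

**Remark 3.4.** Regularity and preconcavity enter only in Lemma 3.2(i), where (A3) is needed only at $x^*$ and for active scenarios. The form of $\eta_i$ plays no role: all that matters is that some $u\in V_i$ makes $h$ nonnegative. It therefore suffices that $g_i$ be concave in $v$ in the sense of Fan [15], which requires no linear structure on $T_i$.
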